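\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\Alg}{\mathsf{A}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Reinforcement Learning with General Model Classes:\\ The Price of Every Switching Budget}
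\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regret of reinforcement learning (RL) with a budget of $B$ policy switches, when the initial states are adversarial and the environment lies in an arbitrary finite class $\cM$ of episodic Markov decision processes. We assume no linear or eluder-type structure, only a \emph{learning curve}: fully adaptive algorithms achieve regret $\rho(n)\ge\sqrt n$ in $n$ episodes. We give a black-box reduction whose regret in $K$ episodes is at most
\[
\sqrt K\cdot\max_{n\le K}\ \min_{n\le \ell\le \min\{B^2n,K\}}\frac{\rho(\ell)}{\sqrt \ell}
\]
up to a factor $O(\log(|\cM|K)\log K)$, for every $B\gtrsim\log(|\cM|K)$. We also prove a matching lower bound: for every concave curve and every budget, some class of size $O(K)$ forces this regret. For the common curve $\alpha\sqrt n+b$, the price of the budget is $\sqrt{bK/B}$. It is therefore the burn-in cost $b$ that determines how many switches are needed. In particular, some classes of size $O(K)$ with $\sqrt K$ regret require $\tilde\Omega(\sqrt K)$ switches to retain it. The same reduction needs only $\sqrt K$ batches fixed in advance, so the exponential advantage of adaptive switching known for linear models does not hold in general.
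\end{abstract}

\section{Introduction}
Deploying a new policy is often the most expensive step in reinforcement learning (RL). This has motivated two models of limited adaptivity. In the \emph{batch learning model}, the update times are fixed before learning starts. In the \emph{rare policy switch model}, the agent watches the data and chooses when to spend each of its $B$ updates. \citet{wang2021} studied both models for linear Markov decision processes (MDPs) with adversarial initial states. Ignoring the dimension and the episode length, they showed that $\tilde O(\sqrt K)$ regret in $K$ episodes takes about $\sqrt K$ batches, but only $O(\log K)$ adaptive switches. They left open a regret lower bound for the rare policy switch model that depends explicitly on $B$.

Logarithmic switching has since been extended to classes of bounded eluder dimension and their relatives \citep{kong2021,xiong2023,zhao2023}. Each extension uses a structural condition that limits how often new information can arrive. These results do not say whether rare switching is possible in every learnable problem, or which feature of a problem makes switches necessary. We therefore ask the following question. \emph{If a class of MDPs can be learned at a given rate with full adaptivity, at what rate can it be learned with $B$ switches?}

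We answer this question for finite model classes, up to factors logarithmic in $K$ and in the size of the class. The answer depends on the fully adaptive regret $\rho(n)$ at all horizons $n\le K$, and not only on $\rho(K)$. Define
\begin{align}\label{eq:psi}
\Psi_B(\rho,K)=\max_{n\in[K]}\ \min_{n\le \ell\le\min\{B^2n,K\}}\frac{\rho(\ell)}{\sqrt\ell},
\end{align}
where $\ell$ ranges over integers. This is the highest level that $\rho(\ell)/\sqrt\ell$ maintains throughout a window of horizons of multiplicative width $B^2$, with windows cut off at $K$. The worst-case regret with $B$ switches turns out to be $\sqrt K\,\Psi_B(\rho,K)$. Thus $B$ switches remove the effect of any peak of $\rho(\ell)/\sqrt\ell$ that is narrower than $B^2$, and in the worst case they cannot remove a wider one.

Our contributions are as follows. Here $L$ is of order $\log(|\cM|K)$, and Table \ref{tab} gives a summary.
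\begin{itemize}[leftmargin=*]
\item For the \emph{rare policy switch} model, we turn any fully adaptive algorithm into one with $B\gtrsim L$ switches and regret $O(L\log K)\cdot\sqrt K\,\Psi_B(\rho,K)$ (Theorem \ref{thm:upper}). The reduction makes no structural assumption, and it holds against adaptively chosen initial states.
\item We prove an $\Omega(\sqrt K\,\Psi_B(\rho,K))$ lower bound for every concave curve $\rho$ and every $B\ge4$, using a class of size $O(K)$ (Theorem \ref{thm:lower}). For $\rho(n)=\alpha\sqrt n+b$, the budget costs $\sqrt{LbK/B}$, and the dependence on $L$ in this term is also tight up to logarithmic factors in $K$ (Theorem \ref{thm:entropy}).
\item For the \emph{batch learning} model, a by-product of the reduction has regret $O(L\log K\cdot\rho(K)+LK/B)$ (Theorem \ref{thm:batch}). If all that is known is $\rho(K)=R$, then about $K/R$ updates are necessary and sufficient to retain regret $R$ in \emph{both} models.
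\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Fully adaptive regret in $n$ episodes & $B$ switches & $B$ batches\\
\midrule
any concave $\rho(n)\ge\sqrt n$ & $\sqrt K\,\Psi_B(\rho,K)$ & $\rho(K)+K/B$\\
$\alpha n^\gamma$, with $1/2\le\gamma\le1$ & $\alpha K^\gamma$ & $\alpha K^\gamma+K/B$\\
$\alpha\sqrt n+b$ & $\alpha\sqrt K+b+\sqrt{bK/B}$ & $\alpha\sqrt K+b+K/B$\\
$R$, with $R\ge\sqrt K$ & $R+\sqrt{RK/B}$ & $R+K/B$\\
\bottomrule
\end{tabular}
\caption{Worst-case minimax regret over classes of size $\mathrm{poly}(K)$, for $B\gtrsim\log K$ and $\alpha\ge1$. Every entry is both an upper and a lower bound up to logarithmic factors. Regret is capped at the number of episodes.}
\label{tab}
\end{table}

Our results are statistical: the reduction is not computationally efficient, and it deploys randomized policies. They measure a class by $\log|\cM|$, which grows with the number of states for linear MDPs with unrestricted transition measures. They therefore answer the question of \citet{wang2021} for general classes described by their learning curves, and do not replace the bounds for linear MDPs in terms of the dimension.

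Section \ref{sec:related} reviews earlier work and Section \ref{sec:prelim} sets up the problem. Sections \ref{sec:rare} and \ref{sec:batch} treat the two models, and Section \ref{sec:conc} concludes. All proofs are in the appendices.

\medskip\noindent\textbf{Notation}
We write $[n]=\{1,\dots,n\}$, and $\tilde O,\tilde\Omega$ hide logarithmic factors. For a measure $\nu$ and a function $\phi$ on a finite set, $\la\nu,\phi\ra=\sum_x\nu(x)\phi(x)$. For distributions $P$ and $Q$, $\TV(P,Q)$ is the total variation distance and $\sD(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$ is the squared Hellinger distance. We use the standard facts that $\sqrt{\sD}$ is a metric and that $\TV\le\sqrt{2\sD}$.

\section{Related Works}\label{sec:related}
\textbf{Reinforcement Learning with Limited Adaptivity}
\citet{bai2019} introduced switching costs in tabular RL. With a fixed initial state, doubly logarithmic dependence on $K$ is possible for both switches \citep{qiao2022} and batches \citep{zhang2022}. For linear MDPs \citep{jin2020} of dimension $d$ and episode length $H$, \citet{wang2021} and \citet{gao2021} achieved $O(dH\log K)$ switches, and the latter proved that $\Omega(dH/\log d)$ are necessary for deterministic policies. \citet{kong2021} and \citet{zhao2023} treated classes of bounded eluder dimension. The closest general framework is that of \citet{xiong2023}. Under an eluder condition with parameter $d$, they obtain $O(dH\log K)$ switches, and an additive cost of order $dK/B$ for batching. Our bounds involve no such parameter.

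\medskip\noindent\textbf{Online Learning with Limited Adaptivity}
For linear bandits with adversarial contexts, \citet{abbasi2011} gave the determinant doubling rule, \citet{ruan2021} proved a nearly matching lower bound on the number of switches, and \citet{han2020} analyzed fixed batches. For i.i.d.\ contexts and general reward classes, $O(\log\log K)$ batches suffice \citep{simchi2022}. \citet{joulani2013} gave black-box reductions for delayed feedback. Their reduction for arbitrary contexts has a multiplicative cost, and their additive one pays for each action separately. \citet{levy2025} studied delays with adversarial contexts and general function classes, and their bounds multiply $\sqrt K$ by a power of the delay. We are not aware of an earlier regret--switching trade-off for arbitrary classes with adversarial contexts.

\medskip\noindent\textbf{Decision Making with General Model Classes}
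Our algorithm follows the estimation-to-decisions template of \citet{foster2021}, and its exploration weights are a form of inverse gap weighting \citep{abe1999,foster2020}. Running a given algorithm against a reference model and then changing measure is the method behind the lower bounds of \citet{foster2021}, \citet{foster2023} and \citet{chen2024}. We use it to construct a policy.

Several other ingredients are also borrowed. The estimator combines a tempered posterior \citep{zhang2006} with a metric median \citep{nemirovski1983,hsu2016}, in the spirit of the halving algorithm \citep{littlestone1988}. Lemma \ref{lem:com} is a one-sided form of Hellinger subadditivity \citep{jayram2009,foster2024}. Simulated feedback was used for batching by \citet{desautels2014}, and subsampling was used for robustness by \citet{lykouris2018}. Our hard instances are variants of apple tasting \citep{helmbold2000}. The new ingredient is a simulation that stretches a few randomly selected episodes into long blocks, with one block length for each size of estimation error. This is the source of the window in \eqref{eq:psi}.

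\section{Preliminaries}\label{sec:prelim}

\subsection{Markov Decision Processes}
We consider episodic MDPs with a common state space $\cS$, action space $\cA$ and episode length $H$. Rewards may be random and are observed. The total reward of an episode lies in $[0,1]$; for rewards in $[0,1]$ at each stage, all regret bounds are multiplied by $H$. To avoid measurability issues, we take the sets of states, actions and reward values to be finite. No bound depends on their sizes.

Let $\Pi$ be the set of deterministic Markov policies. For an MDP $M$, let $M(s,\pi)$ be the law of the trajectory, including its rewards, when $\pi\in\Pi$ is run from the initial state $s$. Let $M(o|s,\pi)$ be the probability of the trajectory $o$, and let $V^M(s,\pi)$ be the expected total reward. We define
\[
V^M(s)=\max_{\pi\in\Pi}V^M(s,\pi),\qquad g^M(s,\pi)=V^M(s)-V^M(s,\pi)\in[0,1].
\]
The same notation applies to any \emph{kernel}, by which we mean any map from pairs $(s,\pi)$ to distributions over trajectories.

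A \emph{policy} $p$ assigns to each initial state $s$ a distribution $p(s)$ over $\Pi$. In episode $k$, the agent deploys a policy $p^k$. An adversary, who sees $p^k$ and the entire past, chooses the initial state $s^k$. The agent then draws $\pi^k\sim p^k(s^k)$ and observes a trajectory $o^k\sim M^*(s^k,\pi^k)$, where $M^*$ is the true MDP.

\begin{definition}
The regret is $\Reg(K)=\sum_{k=1}^K\la p^k(s^k),g^{M^*}(s^k,\cdot)\ra$.
\end{definition}

\subsection{Model Classes and Learning Curves}
The agent knows a finite class $\cM$ that contains $M^*$.

\begin{definition}
A \emph{learning curve} is a nondecreasing function $\rho$ on $[K]$ with $\sqrt n\le\rho(n)\le n$. It is \emph{regular} if $\rho(n)/n$ is nonincreasing. The class $\cM$ \emph{admits} $\rho$ if, for every $n\in[K]$, some fully adaptive algorithm $\Alg_n$ has expected regret at most $\rho(n)$ in $n$ episodes, for every $M^*\in\cM$ and every fixed sequence of initial states.
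\end{definition}

Every class admits the maximum of $\sqrt n$ and its own minimax regret. Curves that are concave on $[0,K]$ with $\rho(0)=0$ are regular. We view $\Alg_n$ as a rule that maps the past transcript and the current initial state to a distribution over $\Pi$. It is defined arbitrarily on transcripts that cannot occur.

\subsection{Models for Limited Adaptivity}
In the \emph{rare policy switch model}, the number of switches $N_{\rm switch}=\sum_{k<K}\mathbf 1\{p^k\ne p^{k+1}\}$ may not exceed $B$. In the \emph{batch learning model}, the agent splits $[K]$ into at most $B$ intervals in advance and deploys one policy in each.

These are the models of \citet{wang2021}, except that our policies are randomized. Randomization cannot be avoided in a general result. A bandit with one rewarding arm among $A$ arms has $|\cM|=A$, but deterministic policies need $\Omega(A)$ switches to find that arm. Our lower bounds hold for randomized policies.

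\section{RL in the Rare Policy Switch Model}\label{sec:rare}

\subsection{Algorithm and Regret Analysis}
Our algorithm, Sim-RareSwitch (Algorithm \ref{alg}), divides the episodes into \emph{periods} $I_1,I_2,\dots$ and deploys one policy in each. It maintains a reference kernel and usually acts greedily for it. It explores by simulating the fully adaptive algorithms against this reference.

\medskip\noindent\textbf{Parameters}
Given $B\in[K]$ and $\delta\in(0,1)$, set
\[
L=\log\frac{2|\cM|}{\delta},\quad \iota=\lceil\log_2(2K)\rceil,\quad \kappa=200\,\iota L,\quad K_0=\Big\lfloor\frac K\kappa\Big\rfloor,\quad \tau=\Big\lceil\frac{2K}B\Big\rceil.
\]
We assume $K\ge\kappa$, since otherwise the trivial bound $\Reg(K)\le\kappa$ holds. Let $\psi=\Psi_B(\rho,K_0)\ge1$ and $J=\lfloor\log_4K_0\rfloor$. By \eqref{eq:psi}, for each $j\in\{0,\dots,J\}$ we can choose an integer $\ell_j$ with
\begin{align}\label{eq:ell}
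4^j\le\ell_j\le\min\{B^24^j,K_0\},\qquad \rho(\ell_j)\le\psi\sqrt{\ell_j}.
\end{align}
We then set
\begin{align}\label{eq:par}
m_j=\big\lceil2^j\sqrt{\ell_j}\,\big\rceil,\qquad\theta_j=12\psi\sqrt{\ell_j},\qquad\lambda_j=\frac{\ell_j}{3m_jK},\qquad w_j=\frac1{2\iota}\sqrt{\frac{\ell_j}{K_0}}.
\end{align}
From \eqref{eq:ell}, $\tau\le3K/B$ and $J+1\le\iota$, we get
\begin{align}\label{eq:facts}
m_j\le\ell_j,\qquad\lambda_j\tau\le1,\qquad\textstyle\sum_jw_j\le1/2.
\end{align}

\noindent\textbf{The reference kernel}
The algorithm updates the weights $\mu^{k+1}(M)\propto\mu^k(M)\sqrt{M(o^k|s^k,\pi^k)}$ after each episode. It also keeps a snapshot $\bar\mu$, which it \emph{refreshes} when the weights have moved by more than $1/4$ in total variation.

The reference is the \emph{median} of the snapshot, defined separately for each pair $(s,\pi)$. Put $\mathrm{dist}(M,M')=\sqrt{\sD(M(s,\pi),M'(s,\pi))}$ and
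\begin{align}\label{eq:median}
r(M)=\min\big\{r\ge0:\ \bar\mu\{M':\mathrm{dist}(M,M')\le r\}>1/2\big\}.
\end{align}
The median maps $(s,\pi)$ to $\hat M(s,\pi)$, where $\hat M$ minimizes $r$ over $\cM$. We denote the reference in period $i$ by $\bar M_i$, write $\bar g_i=g^{\bar M_i}$, and let $\bar\pi_i(s)$ maximize $V^{\bar M_i}(s,\cdot)$.

\medskip\noindent\textbf{The explorers}
Explorer $j$ simulates $\Alg_{\ell_j}$, restarted after every $\ell_j$ simulated episodes. In period $i$ it holds a random simulated transcript $Z_i^j$, and $Z_1^j$ is empty. An episode $(s,\pi,o)$ simulated in period $i$ has \emph{cost} $\bar g_i(s,\pi)$. The cost of a transcript is the sum of the costs of its episodes.

A \emph{probe at $s$} continues the simulation from $Z_i^j$ for $m_j$ episodes, all with initial state $s$ and with trajectories drawn from $\bar M_i$. An episode is simulated only if the cost of the whole transcript so far is below $\theta_j$, so a probe may be cut short or be empty. Define a measure of mass at most one on $\Pi$ by
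\[
\nu_i^j(s)(\pi)=\frac1{m_j}\,\EE\big[\text{number of times $\pi$ is played in a probe at $s$}\big].
\]
The expectation is over both $Z_i^j$ and the probe. The policy deployed in period $i$ is
\begin{align}\label{eq:policy}
p_i(s)=\sum_{j=0}^Jw_j\,\nu_i^j(s)+(\text{remaining mass on }\bar\pi_i(s)).
\end{align}

At the end of the period, the explorer \emph{selects} at most one episode of $I_i$, independently of $Z_i^j$. Each $k\in I_i$ is selected with probability $\lambda_j$, which is possible by \eqref{eq:facts}. If $k$ is selected, then $Z_{i+1}^j$ is $Z_i^j$ followed by a probe at $s^k$. If no episode is selected, then $Z_{i+1}^j=Z_i^j$. The algorithm maintains the \emph{law} of $Z_i^j$ rather than a sample of it. Hence $p_i$ is a deterministic function of the references so far and of the initial states in earlier periods.

\begin{algorithm}[t]
\caption{Sim-RareSwitch}\label{alg}
\begin{algorithmic}[1]
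\REQUIRE Class $\cM$, budget $B$, confidence $\delta$, fully adaptive algorithms $\Alg_{\ell_0},\dots,\Alg_{\ell_J}$
\STATE Set $k\leftarrow1$, let $\mu^1$ and $\bar\mu$ be uniform on $\cM$, and let every $Z_1^j$ be empty
\FOR{period $i=1,2,\dots$, as long as $k\le K$}
\STATE Let $\bar M_i$ be the median of $\bar\mu$, compute $p_i$ by \eqref{eq:policy}, and set $I_i\leftarrow\emptyset$
\REPEAT
\STATE Deploy $p_i$, observe $(s^k,\pi^k,o^k)$, and compute $\mu^{k+1}$
\STATE Add $k$ to $I_i$ and set $k\leftarrow k+1$
\UNTIL{$|I_i|=\tau$ or $\TV(\mu^k,\bar\mu)>1/4$ or $k>K$}
\STATE If $\TV(\mu^k,\bar\mu)>1/4$, refresh $\bar\mu\leftarrow\mu^k$
\STATE Compute the law of $Z_{i+1}^j$ for every $j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The role of explorer $j$ is to expose states at which the reference underestimates the optimal value by about $\psi2^{-j}$. In $m_j$ episodes at such a state, an algorithm that learned nothing would exceed its regret guarantee. So the probe must play policies that distinguish $\bar M_i$ from $M^*$. Only $\ell_j/m_j\le\sqrt{\ell_j/4^j}$ probes fit in the horizon $\ell_j$. This number is at most $B$ when $\ell_j\le B^24^j$, which explains the width of the window in \eqref{eq:psi}.

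\begin{theorem}\label{thm:upper}
Suppose that $\cM$ admits $\rho$. For every $M^*\in\cM$ and every adversary, with probability at least $1-\delta$, Algorithm \ref{alg} satisfies $N_{\rm switch}\le B/2+9L$ and
\[
\Reg(K)\le240\sqrt{\kappa K}\;\Psi_B(\rho,K_0)\le340\,\kappa\sqrt K\;\Psi_B(\rho,K).
\]
\end{theorem}

If $B\ge18L$, the algorithm stays within its budget on this event. Freezing the policy after $B$ switches enforces the budget surely, and taking $\delta=1/K$ gives the same bound on the expected regret up to an additive $1$.

\begin{remark}
Theorem \ref{thm:upper} extends to any infinite class with a finite subset $\cM_0$ that approximates each model to within $\delta/K$ in total variation, uniformly in $(s,\pi)$. Run the algorithm on $\cM_0$, and couple the true interaction with the one under the approximating model. The failure probability becomes $2\delta$, and the regret grows by at most $2\delta$.
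\end{remark}

\subsection{Lower Bounds}
The next theorem shows that \eqref{eq:psi} is the right quantity for every regular curve and every budget.

\begin{theorem}\label{thm:lower}
Let $4\le B\le K$ and let $\rho$ be a regular learning curve. There are a class $\cM$ with $H=1$ and $|\cM|\le5K$ that admits $\rho$, and a fixed sequence of initial states, such that every algorithm with at most $B$ switches satisfies
\[
\max_{M^*\in\cM}\EE[\Reg(K)]\ge2^{-12}\sqrt K\;\Psi_B(\rho,K).
\]
\end{theorem}

Together, Theorems \ref{thm:upper} and \ref{thm:lower} determine the worst-case regret over classes of size $\mathrm{poly}(K)$ within a factor $O(\log^2K)$. For larger classes, Corollary \ref{cor:burn} below has a term $\sqrt{\kappa bK/B}$. The following result shows that its dependence on $\log|\cM|$ is necessary.

\begin{theorem}\label{thm:entropy}
Let $d\le B$ and $n$ be positive integers, let $K\ge32B$, and put $b=128Bn$. There is a class with $\log|\cM|\le d\log(1+b)$ whose fully adaptive regret is at most $b$ at every horizon, and on which every algorithm with at most $B$ switches has worst-case expected regret at least
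\[
2^{-12}\min\big\{dK/B,\ \sqrt{dbK/B}\big\}.
\]
\end{theorem}

\subsection{Consequences}
Regret bounds in RL usually consist of a leading term $\alpha\sqrt n$ and a burn-in cost $b$.

\begin{corollary}\label{cor:burn}
Let $\rho(n)=\min\{n,\alpha\sqrt n+b\}$ with $\alpha\ge1$ and $b\ge0$. On every class that admits $\rho$, the regret bound of Theorem \ref{thm:upper} is
\[
O\big(\alpha\sqrt{\kappa K}+\sqrt{\kappa bK/B}+\kappa b\big).
\]
For $4\le B\le K$, some class of size at most $5K$ that admits $\rho$ forces expected regret $\Omega(\min\{K,\alpha\sqrt K+\sqrt{bK/B}+b\})$ with $B$ switches.
\end{corollary}

\begin{corollary}\label{cor:flat}
Let $\sqrt K\le R\le K$. On every class whose fully adaptive minimax regret in $K$ episodes is at most $R$, Algorithm \ref{alg} can be tuned so that its regret bound is $O(\kappa R+\sqrt{\kappa RK/B})$. For $4\le B\le K$, some such class of size at most $5K$ forces expected regret $\Omega(R+\sqrt{RK/B})$ with $B$ switches.
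\end{corollary}

\begin{remark}
By Corollary \ref{cor:burn}, $O(L+b/\alpha^2)$ switches bring the cost of the budget down to the order of the leading term. In the worst case $\Omega(b/\alpha^2)$ are necessary. The burn-in cost, which is usually treated as a lower-order term, thus governs the amount of adaptivity that a class may require.
\end{remark}

\begin{remark}
If $\rho(n)/\sqrt n$ is nondecreasing, then $\Psi_B(\rho,K)=\rho(K)/\sqrt K$ for all $B$, and $O(L)$ switches suffice. This covers realizable contextual bandits \citep{foster2020} and contextual MDPs \citep{levy2023} over finite classes, with adversarial contexts and no bound on the eluder dimension. It also covers any class with a regret bound of the form $\alpha n^{2/3}$.
\end{remark}

\begin{remark}
Taking $R=\sqrt K$ in Corollary \ref{cor:flat} gives the lower bound $\Omega(K^{3/4}/\sqrt B)$. Hence no general reduction can preserve $\sqrt K$ regret with polylogarithmically many switches, even for classes of size $O(K)$.
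\end{remark}

\section{RL in the Batch Learning Model}\label{sec:batch}
Only the refreshes of Algorithm \ref{alg} occur at unpredictable times, and there are few of them. This leads to a batch algorithm, Sim-Batch, which uses consecutive batches of $\tau$ episodes. In batch $i$ it deploys $p_i$. After the batch, it passes the episodes in order to Algorithm \ref{alg} until period $i$ ends. It discards the remaining episodes of the batch, if there are any.

\begin{theorem}\label{thm:batch}
Suppose that $\cM$ admits $\rho$. Sim-Batch uses at most $B$ batches. For every $M^*\in\cM$ and every adversary, with probability at least $1-\delta$ it satisfies
\[
\Reg(K)=O\big(\kappa\,\rho(K_0)+LK/B\big).
\]
\end{theorem}

The term $LK/B$, and the condition $B\gtrsim L$ in Section \ref{sec:rare}, cannot be improved. The first part of the next proposition adapts the arguments of \citet{han2020} and \citet{wang2021}.

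\begin{proposition}\label{prop:bits}
For every $d\in[K]$, there is a class with $|\cM|=2^d$ and fully adaptive regret at most $d$ on which the following bounds hold for the worst-case expected regret. With $B$ batches it is at least $\frac K2\min\{1,d/B\}$. With $B\le d/8$ switches it is at least $K/32$.
\end{proposition}

We can now compare the two models for classes of size $\mathrm{poly}(K)$, ignoring logarithmic factors. For the curve $\alpha\sqrt n+b$, retaining the leading term takes $\sqrt K/\alpha$ batches but only $1+b/\alpha^2$ switches. For fixed $\alpha$ and $b$, this is the separation that \citet{wang2021} found in linear MDPs. The two counts meet when the burn-in cost reaches the leading term $\alpha\sqrt K$. At that point, choosing the update times adaptively no longer reduces their number in the worst case.

\section{Conclusions}\label{sec:conc}
We have shown that, in the worst case over finite classes with a given learning curve, the regret of RL with $B$ policy switches and adversarial initial states is $\sqrt K\,\Psi_B(\rho,K)$, up to logarithmic factors in $K$ and $|\cM|$. The upper bound is a black-box reduction, which also gives regret $\rho(K)+K/B$ with fixed batches up to such factors.

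We have not determined the exact dependence on $\log|\cM|$ for a general curve, or treated curves below $\sqrt n$. It would also be interesting to find an oracle-efficient implementation of the explorers.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $\sD_i(s,\pi)=\sD(\bar M_i(s,\pi),M^*(s,\pi))$. For an episode $k\in I_i$, define
\[
\epsilon_k=\la p_i(s^k),\sD_i(s^k,\cdot)\ra,\qquad c_k=\la p_i(s^k),\bar g_i(s^k,\cdot)\ra,\qquad\Gamma_k=V^{M^*}(s^k)-V^{\bar M_i}(s^k).
\]
These are the estimation error, the cost of exploration, and the amount by which the reference underestimates the optimal value. Total rewards lie in $[0,1]$, so
\begin{align}\label{eq:tv}
\big|V^{M^*}(s,\pi)-V^{\bar M_i}(s,\pi)\big|\le\sqrt{2\sD_i(s,\pi)}.
\end{align}
The first lemma is the only statement about the randomness of the real interaction.

\begin{lemma}\label{lem:est}
With probability at least $1-\delta$, we have $\sum_k\epsilon_k\le16L$, and there are at most $9L$ refreshes. This remains true if some episodes are omitted from both the updates and the sum, provided that the omission of episode $k$ is determined by the earlier episodes.
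\end{lemma}

The next two lemmas are deterministic. They hold for any sequence of references and any sequence of at most $K$ initial states, divided into periods of length at most $\tau$. This is why the adversary may be adaptive.

\begin{lemma}\label{lem:cost}
We have $\sum_kc_k\le20\psi K/\sqrt{K_0}$.
\end{lemma}

The key lemma says that a large value of $\Gamma_k$ forces a large estimation error in the same episode.

\begin{lemma}\label{lem:detect}
Suppose that $\sum_k\epsilon_k\le16L$, and let $\Delta_j=12\psi2^{-j}$. For every episode $k$ and every $j\in\{0,\dots,J\}$, if $\Gamma_k\ge\Delta_j$, then $\epsilon_k\ge w_j/(16m_j)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We work on the event of Lemma \ref{lem:est}. Every switch follows either a refresh or a period of length $\tau$. Hence $N_{\rm switch}\le9L+K/\tau\le9L+B/2$.

For $k\in I_i$ and any $\pi$, we have
\begin{align}\label{eq:decomp}
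g^{M^*}(s^k,\pi)=\Gamma_k+\bar g_i(s^k,\pi)+V^{\bar M_i}(s^k,\pi)-V^{M^*}(s^k,\pi).
\end{align}
Averaging over $p_i(s^k)$, and using \eqref{eq:tv} and the Cauchy--Schwarz inequality, we get
\begin{align}\label{eq:three}
\Reg(K)\le\sum_k\Gamma_k+\sum_kc_k+\sqrt{32LK}.
\end{align}

We next bound $\Gamma_k$. If $\Gamma_k<\Delta_J$, then $\Gamma_k<24\psi/\sqrt{K_0}$, because $K_0<4^{J+1}$. Otherwise, let $j$ be the smallest index with $\Gamma_k\ge\Delta_j$. Since $\Gamma_k\le1<\Delta_0$, we have $j\ge1$ and $\Gamma_k<2\Delta_j$. Lemma \ref{lem:detect} and $m_j\le2^{j+1}\sqrt{\ell_j}$ then give
\[
\Gamma_k\le2\Delta_j\cdot\frac{16m_j}{w_j}\,\epsilon_k\le1536\,\iota\,\psi\sqrt{K_0}\;\epsilon_k.
\]
Since $\iota L=\kappa/200$ and $\kappa K_0\le K$, summing over $k$ yields
\[
\sum_k\Gamma_k\le\frac{24\psi K}{\sqrt{K_0}}+1536\cdot16\,\iota L\,\psi\sqrt{K_0}\le\frac{147\psi K}{\sqrt{K_0}}.
\]
Also $\sqrt{32LK}\le\sqrt{\kappa K}\le\psi K/\sqrt{K_0}$. By \eqref{eq:three}, Lemma \ref{lem:cost} and $K_0\ge K/(2\kappa)$, we conclude that
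\[
\Reg(K)\le168\,\psi K/\sqrt{K_0}\le240\,\psi\sqrt{\kappa K}.
\]

For the second inequality of the theorem, fix $n\le K_0$. Choose $\ell\in[n,\min\{B^2n,K\}]$ with $\rho(\ell)/\sqrt\ell\le\Psi_B(\rho,K)$. Then $\ell'=\min\{\ell,K_0\}$ lies in $[n,\min\{B^2n,K_0\}]$, and $\rho(\ell')/\sqrt{\ell'}\le\sqrt{K/K_0}\,\rho(\ell)/\sqrt\ell$. Therefore $\psi\le\sqrt{2\kappa}\,\Psi_B(\rho,K)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:est}}
\begin{proof}
Let $X_k(M)=\sqrt{M(o^k|s^k,\pi^k)/M^*(o^k|s^k,\pi^k)}$. Write $\EE_k$ for the expectation given the past, $p^k$ and $s^k$. Then $\EE_kX_k(M)^2\le1$ and $\EE_kX_k(M)=1-e_k(M)$, where
\[
e_k(M)=\EE_{\pi\sim p^k(s^k)}\,\sD\big(M(s^k,\pi),M^*(s^k,\pi)\big).
\]
For an omitted episode we set $X_k\equiv1$ and $e_k\equiv0$, which preserves both properties. The product of the normalizing constants telescopes, and $X_k(M^*)=1$, so
\begin{align}\label{eq:tele}
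\prod_k\la\mu^k,X_k\ra=\frac1{|\cM|}\sum_{M}\prod_kX_k(M)\ge\frac1{|\cM|}.
\end{align}

\emph{Estimation error.} Let $a_k=\la\mu^k,e_k\ra$. Since $\EE_k\la\mu^k,X_k\ra=1-a_k\le e^{-a_k}$, the product $\prod_k\la\mu^k,X_k\ra e^{a_k}$ has mean at most one. By Markov's inequality and \eqref{eq:tele}, $\sum_ka_k\le L$ with probability at least $1-\delta/2$.

We claim that $\epsilon_k\le16a_k$. Fix $\pi$, and use the notation of \eqref{eq:median} at $(s^k,\pi)$, with $r^*=r(M^*)$. The balls of radius $r^*$ around $\hat M$ and $M^*$ each have $\bar\mu$-mass above $1/2$. They therefore intersect, and $\mathrm{dist}(\hat M,M^*)\le2r^*$. By the minimality of $r^*$, the set $\{M:\mathrm{dist}(M,M^*)\ge r^*\}$ has $\bar\mu$-mass at least $1/2$. The algorithm keeps $\TV(\mu^k,\bar\mu)\le1/4$, so this set has $\mu^k$-mass at least $1/4$. Hence
\[
\mathrm{dist}(\hat M,M^*)^2\le4(r^*)^2\le16\sum_M\mu^k(M)\,\mathrm{dist}(M,M^*)^2.
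\]
Averaging over $\pi\sim p^k(s^k)$ proves the claim.

\emph{Number of refreshes.} The refreshes divide the episodes into epochs. For an epoch with snapshot $\bar\mu$, let $\Lambda(M)$ be the product of $X_k(M)$ over its episodes. Let $W$ be the product of $\la\bar\mu,\Lambda^2\ra$ over all epochs. Computed over the first $k$ episodes only, this product is a nonnegative supermartingale in $k$, because $\EE_kX_k(M)^2\le1$. Thus $W\le2/\delta$ with probability at least $1-\delta/2$.

The weights at the end of an epoch are $\mu'=\bar\mu\Lambda/\la\bar\mu,\Lambda\ra$. By the Cauchy--Schwarz inequality,
\[
\frac{\la\bar\mu,\Lambda^2\ra}{\la\bar\mu,\Lambda\ra^2}=1+\sum_{M:\bar\mu(M)>0}\frac{(\mu'(M)-\bar\mu(M))^2}{\bar\mu(M)}\ge1+4\TV(\mu',\bar\mu)^2.
\]
This is at least $5/4$ for an epoch that ends in a refresh, and at least $1$ for any epoch. The product of $\la\bar\mu,\Lambda\ra$ over all epochs equals the left side of \eqref{eq:tele}. So if there are $N$ refreshes, then $W\ge(5/4)^N|\cM|^{-2}$. It follows that $N\le2L/\log(5/4)\le9L$.
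\end{proof}

\subsection{Proof of Lemma \ref{lem:cost}}
Here and in the next subsection, the real initial states, periods and references are fixed. All expectations are over the simulation. We index simulated episodes by $u$. Episode $u$ has initial state $s_u$ and policy $\pi_u$, and was generated in period $i_u$.

Each $k\in I_i$ is selected with probability $\lambda_j$, independently of $Z_i^j$. By the definition of $\nu_i^j$, for any functions $\phi_i(s,\pi)$ and any $i'$ we therefore have
\begin{align}\label{eq:identity}
\EE\sum_{u\in Z_{i'}^j}\phi_{i_u}(s_u,\pi_u)=\frac{\ell_j}{3K}\sum_{i<i'}\sum_{k\in I_i}\la\nu_i^j(s^k),\phi_i(s^k,\cdot)\ra,
\end{align}
where we used $\lambda_jm_j=\ell_j/(3K)$.

\begin{proof}[Proof of Lemma \ref{lem:cost}]
The cost of a transcript of explorer $j$ never exceeds $\theta_j+1\le13\psi\sqrt{\ell_j}$. Apply \eqref{eq:identity} to the final transcript, with $\phi_i=\bar g_i$. This gives
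\[
w_j\sum_i\sum_{k\in I_i}\la\nu_i^j(s^k),\bar g_i(s^k,\cdot)\ra\le w_j\cdot\frac{3K}{\ell_j}\cdot13\psi\sqrt{\ell_j}=\frac{39\psi K}{2\iota\sqrt{K_0}}.
\]
There are at most $\iota$ explorers, and $\bar g_i(s,\bar\pi_i(s))=0$. Summing over $j$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma \ref{lem:detect}}
We need a change of measure inequality.

\begin{lemma}\label{lem:com}
Let $P$ and $Q$ be laws of a finite sequence $(\omega_1,\dots,\omega_N)$ with finitely many values. Let $P_u$ and $Q_u$ be the conditional laws of $\omega_u$ given the earlier terms, and put $\eta=\EE_P\sum_u\sD(P_u,Q_u)$. Then every function $G$ of the sequence with values in $[0,\theta]$ satisfies $\EE_PG\le2\EE_QG+4\theta\eta$.
\end{lemma}

\begin{proof}
Let $Y_u=\sqrt{Q_u(\omega_u)/P_u(\omega_u)}$ and $f(y)=(1-y)_+^2$, where $x_+=\max\{x,0\}$. Under $P$ and given the earlier terms, $Y_u$ has mean $1-D_u$, where $D_u=\sD(P_u,Q_u)$, and second moment at most one. For $y\in[0,1]$, the conditional mean of $f(yY_u)$ is therefore at most
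\[
1-2y(1-D_u)+y^2\le f(y)+2D_u.
\]
For $y>1$ we have $f(yY_u)\le f(Y_u)$ and $f(y)=0$, so the bound $f(y)+2D_u$ holds again. Induction on $u$, starting from $f(1)=0$, gives
\[
\sum_\omega\big(\sqrt{P(\omega)}-\sqrt{Q(\omega)}\big)_+^2=\EE_Pf\Big(\prod_uY_u\Big)\le2\eta.
\]
Finally, $P\le2Q+2(\sqrt P-\sqrt Q)_+^2$ pointwise. Multiply by $G$ and sum.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:detect}]
Fix $j$ and drop it from the notation. Fix $k\in I_i$ with $\Gamma_k\ge\Delta$, and suppose for a contradiction that $\epsilon_k<w/(16m)$. Let $Z=Z_i$, and let $Z^+$ be $Z$ followed by a probe at $s^k$. Denote the true regret of this simulated transcript by
\[
G=\sum_{u\in Z^+}g^{M^*}(s_u,\pi_u).
\]
We will show that $G$ is too large to be consistent with the guarantee of $\Alg_\ell$.

\emph{Step 1: the simulation is close to $M^*$.} Put
\[
D_u=\sD_{i_u}(s_u,\pi_u),\qquad D_u'=\sD_{i_u}(s_u,\bar\pi_{i_u}(s_u)).
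\]
In every period, the deployed policy \eqref{eq:policy} dominates $w$ times the explorer's measure. It also puts mass at least $1/2\ge w$ on the greedy policy. By \eqref{eq:identity}, both $\EE\sum_{u\in Z}D_u$ and $\EE\sum_{u\in Z}D'_u$ are therefore at most
\[
\frac{\ell}{3K}\cdot\frac{16L}{w}=\frac{32\,\iota L\sqrt{\ell K_0}}{3K}\le\frac{32\,\iota L}{3\kappa}<\frac1{16}.
\]
The final probe contributes $m\la\nu_i(s^k),\sD_i(s^k,\cdot)\ra\le m\epsilon_k/w<1/16$. Hence
\begin{align}\label{eq:small}
\EE\sum_{u\in Z^+}D_u\le\frac18,\qquad\EE\sum_{u\in Z}D_u'\le\frac1{16}.
\end{align}

\emph{Step 2: the regret is large in the simulation.} The identity \eqref{eq:decomp} holds at any initial state. With \eqref{eq:tv}, it shows that each $u\in Z^+$ satisfies
\[
g^{M^*}(s_u,\pi_u)\ge\big[V^{M^*}(s_u)-V^{\bar M_{i_u}}(s_u)\big]+\bar g_{i_u}(s_u,\pi_u)-\sqrt{2D_u}.
\]
For $u\in Z$, the bracket is at least $-\sqrt{2D_u'}$, by \eqref{eq:tv} applied to the greedy policy. For $u$ in the final probe, the bracket equals $\Gamma_k\ge\Delta$.

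There are two cases. If the final probe is cut short, the cost of $Z^+$ is at least $\theta$. Otherwise the probe has $m$ episodes, and $m\Delta\ge\theta$ by \eqref{eq:par}. Costs are nonnegative, so in both cases
\[
G\ge\theta-\sum_{u\in Z^+}\sqrt{2D_u}-\sum_{u\in Z}\sqrt{2D_u'}.
\]
The expected length of $Z$ is at most $\lambda mK=\ell/3$. That of $Z^+$ is at most $\ell/3+m\le4\ell/3$. The Cauchy--Schwarz inequality and \eqref{eq:small} now give
\begin{align}\label{eq:large}
\EE\min\{\theta,G\}\ge\theta-\sqrt{\ell/3}-\sqrt{\ell/24}\ge\theta-\sqrt\ell.
\end{align}

\emph{Step 3: the regret is small under $M^*$.} Draw all selections of the periods before $i$ at the outset. They determine a planned sequence of initial states: $m$ copies of each selected state, followed by $m$ copies of $s^k$. Its length $N$ satisfies $\EE N\le4\ell/3$. Once the cost reaches $\theta$, no further episode is ever simulated. So $Z^+$ is a prefix of a run of the restarted algorithm $\Alg_\ell$ on the planned sequence.

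Let $P$ be the joint law of the selections and $Z^+$. Let $Q$ be their law when every simulated trajectory is drawn from $M^*$ instead, with the costs and the stopping rule unchanged. Under $Q$ and given the selections, $Z^+$ is a prefix of a true run against $M^*$ on a fixed sequence of initial states. Since $g^{M^*}\ge0$, we obtain
\[
\EE_QG\le\EE\lceil N/\ell\rceil\,\rho(\ell)\le\tfrac73\rho(\ell).
\]

\emph{Step 4: comparison.} List the selections first and then the policies and trajectories in order, padding with a dummy symbol. The conditional laws under $P$ and $Q$ differ only at the trajectories, where their squared Hellinger distance is $D_u$. Lemma \ref{lem:com} and \eqref{eq:small} yield
\[
\EE_P\min\{\theta,G\}\le\tfrac{14}3\rho(\ell)+\theta/2.
\]
Combining this with \eqref{eq:large}, \eqref{eq:ell} and $\psi\ge1$, we get $\theta/2\le\frac{17}3\psi\sqrt\ell$. But $\theta/2=6\psi\sqrt\ell$, which is a contradiction.
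\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:entropy}}
Both proofs use the following class $\mathcal N(S,n)$. It has $H=1$, states $[S]$, actions $\{0,1,\dots,4n\}$ and deterministic rewards. In the model $M_0$, action $0$ pays $1/2$ and every other action pays $0$. For $(s,a)\in[S]\times[4n]$, the model $M_{s,a}$ agrees with $M_0$, except that action $a$ pays $1$ at state $s$. The class has $1+4Sn$ models.

\begin{lemma}\label{lem:seq}
The fully adaptive minimax regret of $\mathcal N(S,n)$ in $\ell$ episodes is at most $\min\{\ell,4\sqrt{n\ell},4Sn\}$.
\end{lemma}

\begin{lemma}\label{lem:seg}
Present the states $1,\dots,S$ in order, each for a segment of $t$ consecutive episodes. Let $M^*$ be $M_0$ with probability $1/2$, and a uniformly random $M_{s,a}$ otherwise. Suppose that a randomized algorithm makes at most $S/4$ switches in expectation under $M_0$. Then its expected regret is at least $\frac1{32}\min\{t,\sqrt{nSt}\}$.
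\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\psi=\Psi_B(\rho,K)$, and let $n$ attain the maximum in \eqref{eq:psi}.

\emph{Case 1: $B^2n>K$.} The window of $n$ contains $K$, so $\psi\sqrt K\le\rho(K)$. Take one state and $2K$ actions. One unknown action pays $\rho(K)/K$ and the others pay $0$. Any algorithm has regret at most $\ell\rho(K)/K\le\rho(\ell)$ in $\ell$ episodes, so the class admits $\rho$. If the paying action is uniformly random, any algorithm misses it in all $K$ episodes with probability at least $1/2$. The expected regret is then at least $\rho(K)/2$.

\emph{Case 2: $B^2n\le K$.} Now $\rho(\ell)\ge\psi\sqrt\ell$ for $n\le\ell\le B^2n$. Using regularity for $\ell<n$ and monotonicity for $\ell>B^2n$, we get
\begin{align}\label{eq:envelope}
\rho(\ell)\ge\frac\psi{\sqrt n}\min\big\{\ell,\sqrt{n\ell},Bn\big\}\qquad\text{for all }\ell\in[K].
\end{align}
Take the class $\mathcal N(4B,n)$, with all rewards multiplied by $\psi/(16\sqrt n)$. This factor is at most one, because $\psi\le\rho(n)/\sqrt n\le\sqrt n$. The class has $1+16Bn\le5K$ models. By Lemma \ref{lem:seq} and \eqref{eq:envelope}, it admits $\rho$.

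Apply Lemma \ref{lem:seg} with $S=4B$ and $t=\lfloor K/(4B)\rfloor$, and fill any remaining episodes arbitrarily. Since $K\ge B^2\ge4B$, we have $t\ge K/(8B)$ and $St\ge K/2$. Moreover, $K/B\ge\sqrt{nK}$. The expected regret is therefore at least
\[
\frac\psi{16\sqrt n}\cdot\frac1{32}\min\Big\{\frac K{8B},\sqrt{\frac{nK}2}\Big\}\ge2^{-12}\psi\sqrt K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:entropy}]
Let $S=\lceil16B/d\rceil$, so that $dS\le32B\le K$. Take $d$ copies of $\mathcal N(S,n)$ on disjoint sets of states, with an arbitrary model in each copy. This class has $(1+4Sn)^d\le(1+b)^d$ models. By Lemma \ref{lem:seq} applied to each copy, its fully adaptive regret is at most $4dSn\le b$.

Present the copies one after another as in Lemma \ref{lem:seg}, with $t=\lfloor K/(dS)\rfloor$. Draw their models independently from the prior of that lemma. Let $N_c$ be the expected number of switches within copy $c$, conditional on its model being $M_0$. This event has probability $1/2$, so $\sum_cN_c\le2B$. Hence at least $d/2$ copies have $N_c\le4B/d\le S/4$.

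Lemma \ref{lem:seg} applies to each such copy, with the earlier history treated as internal randomness of the algorithm. Since $t\ge K/(64B)$ and $St\ge K/(2d)$, the expected regret is at least
\[
\frac d{64}\min\Big\{\frac K{64B},\sqrt{\frac{nK}{2d}}\Big\}\ge2^{-12}\min\Big\{\frac{dK}B,\sqrt{\frac{dbK}B}\Big\}.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:seq}}
\begin{proof}
The bound $\ell$ is trivial. Observing a reward of $1$ identifies the model, and both algorithms below act optimally from then on. The first algorithm tries each nonzero action once at each state, and plays action $0$ at a state when all have been tried. Its regret is at most $4Sn$.

For the bound $4\sqrt{n\ell}$ we may assume $\ell\ge4n$. The second algorithm plays a uniformly random nonzero action with probability $q=\sqrt{4n/\ell}$, and action $0$ otherwise. The nonzero actions cost at most $q\ell$ in expectation. Action $0$ incurs regret only at the special state, before the paying action is found. The expected number of such visits is at most $4n/q$. The total is at most $q\ell+4n/q=4\sqrt{n\ell}$.
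\end{proof}

\subsection{Proof of Lemma \ref{lem:seg}}
\begin{proof}
Consider the run under $M_0$. Let $\cF_s$ be the history up to and including the choice of the first policy of segment $s$. Let $q_s$ be the probability that this policy plays a nonzero action at $s$. Let $U_s$ be the number of episodes in the segment before its first switch, with $U_s=t$ if there is none.

Call the segment \emph{calm} if $\PP(U_s=t\,|\,\cF_s)\ge1/2$. A segment that is not calm contains a switch with conditional probability above $1/2$. So the expected number of calm segments is at least $S/2$. We now condition on $\cF_s$ for a calm segment.

Under $M_0$, each of the first $U_s$ episodes has regret $q_s/2$. The expected regret in the segment is therefore at least $q_st/4$.

Under $M_{s,a}$, the run can be coupled with the run under $M_0$ until action $a$ is played at state $s$. In particular, $\cF_s$ has the same law in both runs. Let $v=\min\{t,\lfloor n/q_s\rfloor\}$, with $v=t$ if $q_s=0$. Under $M_0$, the expected number of nonzero actions in the first $\min\{v,U_s\}$ episodes is at most $vq_s\le n$. A uniformly random $a\in[4n]$ is among them with probability at most $1/4$. Thus, with probability at least $1/4$, we have $U_s=t$ and $a$ is not played in the first $v$ episodes. On this event, each of these $v$ actions is suboptimal by at least $1/2$ in the coupled run. Averaged over $a$, the expected regret under $M_{s,a}$ is therefore at least $v/8\ge\frac18\min\{t,n/(2q_s)\}$.

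Weighting the two cases by the prior, the expected regret is at least
\[
\frac12\sum_{s=1}^S\EE\bigg[\mathbf 1\{s\text{ is calm}\}\Big(\frac{q_st}4+\frac1{8S}\min\Big\{t,\frac n{2q_s}\Big\}\Big)\bigg].
\]
By the inequality of arithmetic and geometric means, the expression in parentheses is at least $\frac1{8S}\min\{t,\sqrt{nSt}\}$. Since at least $S/2$ segments are calm in expectation, the lemma follows.
\end{proof}

\section{Proofs of the Remaining Results}
We first evaluate $\Psi_B$ for curves with a burn-in cost.

\begin{lemma}\label{lem:psi}
Let $\rho$ be a learning curve, and let $\alpha,b\ge0$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\rho(n)\le\alpha\sqrt n+b$ on $[K_0]$, then $\Psi_B(\rho,K_0)\le\alpha+\sqrt{b/B}+b/\sqrt{K_0}$.
\item If $\rho(n)\ge\min\{n,b\}$ on $[K]$, then $\sqrt K\,\Psi_B(\rho,K)$ is at least $\rho(K)$ and at least $\min\{K,\sqrt{bK/(2B)}\}$.
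\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $n\le b/B$, take $\ell=n$, which gives $\rho(\ell)/\sqrt\ell\le\sqrt n\le\sqrt{b/B}$. For $n>b/B$, take $\ell=\min\{B^2n,K_0\}$. Then $b/\sqrt\ell\le\max\{\sqrt{b/B},b/\sqrt{K_0}\}$.

(ii) The choice $n=K$ gives the first bound. It implies the second when $b\le B$, since $\rho(K)\ge\sqrt K$. It also implies the second when $b\ge BK$, since then $\rho(K)=K$. In the remaining case take $n=\lceil b/B\rceil\le\min\{K,2b/B\}$. Every $\ell$ in the window of $n$ satisfies $\rho(\ell)/\sqrt\ell\ge\min\{\sqrt\ell,b/\sqrt\ell\}\ge\sqrt{b/(2B)}$.
\end{proof}

\begin{proof}[Proofs of Corollaries \ref{cor:burn} and \ref{cor:flat}]
A class has minimax regret at most $R$ in $K$ episodes if and only if it admits the curve $\min\{n,R\}$. This curve and the curve of Corollary \ref{cor:burn} are both regular. The upper bounds follow from Theorem \ref{thm:upper}, Lemma \ref{lem:psi}(i) and $K/K_0\le2\kappa$. The lower bounds follow from Theorem \ref{thm:lower} and Lemma \ref{lem:psi}(ii). For Corollary \ref{cor:flat}, the lemma is applied with $\alpha=0$ and $b=R$.
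\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:batch}]
The number of batches is $\lceil K/\tau\rceil\le B$. Whether an episode is discarded is determined by the earlier episodes, so Lemma \ref{lem:est} applies to the retained ones. These number at most $K$ and form periods of length at most $\tau$. By the proof of Theorem \ref{thm:upper}, their regret is at most $240\sqrt{\kappa K}\,\Psi_B(\rho,K_0)$.

Episodes are discarded only after a refresh, so they contribute at most $9L\tau\le27LK/B$. Finally, apply Lemma \ref{lem:psi}(i) with $\alpha=0$ and $b=\rho(K_0)$. It gives
\[
\sqrt{\kappa K}\,\Psi_B(\rho,K_0)\le\sqrt{\kappa bK/B}+\sqrt2\,\kappa b\le2\kappa b+K/B.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bits}]
Take $H=1$, two actions, $d$ ordinary states and one dummy state with zero rewards. At each ordinary state, one unknown action pays $1$ and the other pays $0$. A fully adaptive algorithm errs at most once at each state. For the lower bounds, draw the paying actions independently and uniformly.

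Consider a grid with $B'\le B$ batches. Assign a different ordinary state to each of the $\min\{d,B'\}$ longest batches, and assign the dummy state to the others. The former contain at least $K\min\{1,d/B\}$ episodes, each with expected regret $1/2$.

For switches, present each ordinary state for a segment of $t=\lfloor K/d\rfloor\ge K/(2d)$ episodes. Condition on the history up to the choice of the first policy of a segment. For one of the two equally likely paying actions, this policy has regret at least $1/2$ per episode. Given that paying action, either the segment contains a switch with probability at least $1/2$, or its expected regret is at least $t/4$.

A segment of the first kind contributes at least $1/4$ to the expected number of switches. In expectation, there are therefore at most $4B\le d/2$ such segments. Every other segment contributes expected regret at least $t/8$. The total is at least $dt/16\ge K/32$.
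\end{proof}

\end{document}
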